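\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Understanding Maximum Entropy Equivalence by Subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximum Entropy Equivalence Theorem of Zheng, Sang and Xu asserts that softmax regression matches the maximum entropy model on the raw data exactly when the features are sufficient for the label and independent given the label. This paper proves the sufficiency of the two conditions with one entropy inequality and one geometric mean, and the necessity of the first condition with one chain of inequalities. The remaining assertion, necessity of the second condition, is false already for a one-bit input, so the theorem cannot be proved as printed. We also give the weaker condition under which an ``if and only if'' holds for positive label probabilities.
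\end{abstract}

\section{Introduction}
The Maximum Entropy (ME) principle selects the least committed distribution that agrees with given statistics \citep{jaynes}. In classification it leads to log-linear models such as softmax regression \citep{berger}. \citet{zheng} build an account of deep learning on this link. Their main result, the \emph{Maximum Entropy Equivalence Theorem}, concerns an input $X$, a label $Y$ and binary features $T=(T_1,\dots,T_n)$. It names two conditions: $X$ and $Y$ are independent given $T$, and the features are independent given $Y$. These are claimed to be necessary and sufficient for softmax regression on $T$ to be equivalent to the ME model on $X$. The only earlier proof known to us is theirs, which passes through three lemmas, a Lagrangian solution and a reduction of predicate functions.

The tools for a shorter argument are classical. Naive Bayes maximizes entropy under single-feature marginal constraints; see \citet[Section 6.1]{globerson}. Its posterior is a softmax function of the features; see \citet[Section 2]{heckerman}. In work on dropout, \citet{hinton} and \citet{baldi} use the fact that a normalized geometric mean of softmax outputs is the softmax of the mean input. We borrow all three ideas and prove each in the form needed. It is also well known that logistic regression can be exact without conditional independence, and \citet{banerjee} describes when in terms of exponential families.

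This paper applies these ideas to settle each of the three implications in the theorem.
\begin{itemize}
\item Section 2 reviews the models and fixes the meaning of equivalence.
\item Section 3 states which implications hold and compares the proofs.
\item Section 4 examines the second condition and other readings of the statement.
\end{itemize}

There are three contributions:
\begin{enumerate}
\item We prove sufficiency without lemmas or multipliers. The proof gives the weights explicitly, and it covers random features and zero probabilities.
\item We prove that the first condition is necessary, for every choice of predicate functions at once.
\item We disprove the necessity of the second condition and state corrected equivalences.
\end{enumerate}

\section{Revisiting the Maximum Entropy Models}
Let $X$ be discrete,\footnote{For a general input space, read ``every $x$'' as ``almost every $x$''. The proofs are unchanged.} let $Y$ take finitely many values, and let $T$ take values $s\in\{0,1\}^n$, $n\ge1$. We write $p$ for their joint law and its marginals and conditionals. Values $x$, $s$ or $y$ of probability zero are discarded. The notation $U\sim V$ means equality in law. The following definitions are those of \citet{zheng}, with the conventions of their Appendix A made explicit.

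\begin{definition}[Original ME Model]
Choose a prediction $\hat Y$ from $X$ so as to maximize $H(\hat Y|X)$ subject to $(X,\hat Y)\sim(X,Y)$.
\end{definition}

Only one predictor is feasible here, so the solution is $p(y|x)$.

\begin{definition}[Feature-based ME Model]
The features are generated from $X$ alone, possibly at random: $p(y|x,s)=p(y|x)$. Their means are $t_i(x)=\Pr(T_i=1|X=x)$. A predictor $q$ draws $\hat Y$ from $T$ alone: $\Pr(\hat Y=y|X=x,T=s)=q(y|s)$. Given a list of predicate functions $f$, the model is
\[
\max_q\ H(\hat Y|T)\qquad\text{s.t.}\quad E f(T,\hat Y)=E f(T,Y)\ \text{ for every listed }f.
\]
\end{definition}

The predictor $q(y|s)=p(y|s)$ is always feasible. The feasible set is compact and convex and the objective is continuous and strictly concave, so there is exactly one solution. The \emph{full} model lists the indicators of all pairs $(s,y)$, and its solution is therefore $p(y|s)$.

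\begin{definition}[Feature-based Softmax Model]
This is the feature-based ME model whose predicates are the indicators of the pairs $(s_i,y)$. Its constraints are
\begin{equation}\label{constraint}
(T_i,\hat Y)\sim(T_i,Y),\qquad i=1,\dots,n.
\end{equation}
The associated softmax formula, with normalizer $Z(x)$, is
\begin{equation}\label{softmax}
\Pr(\hat Y=y|X=x)=\frac1{Z(x)}\exp\Big(b(y)+\sum_i\lambda_i(y)\,t_i(x)\Big).
\end{equation}
\end{definition}

We do not assume Eqn.~\eqref{softmax}; deriving it is part of the theorem. A feature-based model is called \emph{equivalent} to the original model if its solution also solves the original problem, that is, if it satisfies $(X,\hat Y)\sim(X,Y)$.

\section{Feature Conditions for Equivalence}

\subsection{The Corrected Equivalence Theorem}

\begin{theorem}[Maximum Entropy Equivalence Theorem, corrected]
Consider the conditions\\[1mm]
\textbf{$<$condition 1$>$}: $I(X;Y|T)=0$;\\
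\textbf{$<$condition 2$>$}: $T_1,\dots,T_n$ are mutually independent given $Y$.
\begin{enumerate}
\item[(a)] Under both conditions, the softmax model is equivalent to the original model and has the same optimal value. Its prediction has the form \eqref{softmax} if all $p(y|x)>0$, and is a pointwise limit of such formulas otherwise.
\item[(b)] Condition 1 is necessary for the softmax model, or any other feature-based ME model, to be equivalent to the original model. For the full model it is also sufficient.
\item[(c)] Condition 2 is not necessary for the softmax model to be equivalent to the original model.
\end{enumerate}
\end{theorem}

Appendix A contains the proof. The limit in (a) cannot be avoided, because finite weights never produce a zero probability. Parts (a) and (b) cover every implication for which \citet{zheng} offer an argument. Their proof uses condition 2 only as a hypothesis, and part (c) shows that it cannot be obtained as a conclusion. In the counterexample the two optimization problems are identical, so a stricter notion of equivalence between them would not help.

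\subsection{Comparison with the Earlier Proof}
The earlier proof transforms one optimization problem into another. It matches the constraints in two lemmas and the objectives in a third. It then takes a Lagrangian solution with a multiplier for each pair $(s,y)$, and reduces these predicates to single-feature ones.

We only check one candidate, $p(y|s)$, which is feasible from the start. Condition 2 is the equality case of subadditivity of entropy, so it makes the candidate optimal. Condition 1 says that the candidate equals $p(y|x)$.

This also avoids a faulty step. The earlier reduction asserts that, under condition 2, Eqn.~\eqref{constraint} is equivalent to $(T,\hat Y)\sim(T,Y)$. But if $T_1,T_2,Y$ are independent fair bits, then $\hat Y=T_1\oplus T_2$ satisfies the first constraint and not the second. The two problems share their maximizer, although their feasible sets may differ.

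\section{Explaining the Second Condition}

\subsection{Restoring Necessity}
The two original conditions do become necessary and sufficient if independence is required of the fitted model as well.

\begin{cor}
Conditions 1 and 2 hold if and only if the softmax model is equivalent to the original model and the features are mutually independent given its prediction $\hat Y$.
\end{cor}

Equivalence alone asks for less. The features may depend on each other, provided that their interaction is the same in every class.

\begin{theorem}[Exact Feature Condition Theorem]
Suppose that all $p(y|x)>0$. The softmax model is equivalent to the original model if and only if condition 1 holds together with\\[1mm]
\textbf{$<$condition $2'$$>$}: there are positive functions $h,g_1,\dots,g_n$ such that
\[
p(s,y)=h(s)\prod_i g_i(s_i,y)\qquad\text{for all $y$ and all $s$ with $p(s)>0$.}
\]
\end{theorem}

Both statements are proved in Appendix B, and neither is used in Appendix A. Condition $2'$ is the binary-feature form of the known exponential-family description of logistic models \citep{banerjee}, and we claim no novelty for it.

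For example, let $X=T$ be uniform on $\{0,1\}^2$, and let a binary label have odds $2^{x_1+x_2-1}$ of being $1$. Condition 1 holds, and so does condition $2'$, with $g_i(s_i,y)=2^{y(s_i-1/2)}$. Given $Y=1$, each feature equals $1$ with probability $7/12$, while both do with probability $1/3\ne(7/12)^2$. So condition 2 is unnecessary even for distinct features with full support.

\subsection{Other Readings of the Statement}
\paragraph{Pairwise independence.} In their Section 4, \citet{zheng} write condition 2 for pairs of features. This is too weak for (a). Let $X=T$ be uniform on $\{0,1\}^3$ and let $Y=T_1\oplus T_2\oplus T_3$. Condition 1 holds, and the features are pairwise independent given $Y$. Each $T_i$ is independent of $Y$, so $q\equiv1/2$ is feasible and hence optimal. However, $p(y|x)$ is always $0$ or $1$.

\paragraph{Prediction from the means.} Eqn.~\eqref{softmax} suggests a variant of Definition 3. Draw $\hat Y$ from $X$, conditionally independently of $T$, and maximize $H(\hat Y|X)$. As predicates, use $t_i(x)$ and $1-t_i(x)$ times the indicator of each label. The constraints are again Eqn.~\eqref{constraint}. Parts (a) and (c) hold for this variant too, as noted at the end of Appendix A.

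For this variant even condition 1 is unnecessary. Let $X$ be a fair bit, $Y$ binary, $n=1$, and $t_1(x)=\Pr(Y=1|X=x)=(1+x)/3$. The predicates span all functions of $(x,y)$, so the variant is the original model. Yet $\Pr(Y=1|T_1=1)=5/9$, whereas $\Pr(Y=1|X=1,T_1=1)=2/3$. Of the two readings, the one in Section 2 thus preserves more of the original claim.

\section{Conclusion and Future Work}
Two of the three implications in the Maximum Entropy Equivalence Theorem follow in a few lines from basic properties of entropy. The third is false, and for positive label probabilities it is repaired by weakening condition 2 to condition $2'$. We have not examined the recursive decomposition or the generalization claims of \citet{zheng}. A natural next step is to revisit them with the weaker condition as the goal of feature learning.

\appendix
\section*{APPENDIX}
\section{Proof of the Corrected Equivalence Theorem}
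Besides the chain rule, we use two textbook facts \citep[Chapter 2]{cover}. First, $H(U|V)\ge H(U|V,W)$, and the difference is $I(U;W|V)$. Second, $H(U_1,\dots,U_n|V)\le\sum_iH(U_i|V)$, with equality when the $U_i$ are mutually independent given $V$.

\begin{proof}
Since $p(y|x,s)=p(y|x)$, condition 1 says precisely that
\begin{equation}\label{same}
p(y|x)=p(y|s)\qquad\text{whenever }p(s|x)>0.
\end{equation}
In that case $\sum_s p(s|x)p(y|s)=p(y|x)$ and $H(Y|T)=H(Y|X)$. So, under condition 1, any model whose solution is $p(y|s)$ is equivalent to the original model and has the same optimal value. The full model is one such model.

\medskip\noindent\textbf{(a) Sufficiency.}
Every $\hat Y$ that satisfies Eqn.~\eqref{constraint} obeys
\begin{equation}\label{sub}
H(T,\hat Y)\le H(\hat Y)+\sum_iH(T_i|\hat Y)=H(Y)+\sum_iH(T_i|Y)=H(T,Y),
\end{equation}
where the last step is condition 2. Subtracting $H(T)$ gives $H(\hat Y|T)\le H(Y|T)$. Hence $p(y|s)$ is the solution of the softmax model, and equivalence follows.

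To obtain the formula, put $\theta_{iy}=\Pr(T_i=1|Y=y)$ and use $0^0=1$. By Eqn.~\eqref{same} and condition 2,
\[
p(y|x)=\frac{p(y)}{p(s)}\prod_i\theta_{iy}^{\,s_i}(1-\theta_{iy})^{1-s_i}\qquad\text{whenever }p(s|x)>0.
\]
Raise both sides to the power $p(s|x)$ and multiply over these $s$. As $\sum_sp(s|x)s_i=t_i(x)$, we get
\begin{equation}\label{mean}
p(y|x)=\frac{p(y)}{Z(x)}\prod_i\theta_{iy}^{\,t_i(x)}(1-\theta_{iy})^{1-t_i(x)},\qquad Z(x)=\prod_sp(s)^{p(s|x)}>0.
\end{equation}
If all $\theta_{iy}\in(0,1)$, this is Eqn.~\eqref{softmax} with
\[
\lambda_i(y)=\log\frac{\theta_{iy}}{1-\theta_{iy}},\qquad b(y)=\log p(y)+\sum_i\log(1-\theta_{iy}).
\]
If all $p(y|x)>0$, then $\theta_{iy}=E[t_i(X)p(y|X)]/p(y)$ can be $0$ or $1$ only when $T_i$ is constant. Such a feature contributes the factor $1$ to Eqn.~\eqref{mean} and can be omitted. In general, approach each $\theta_{iy}$ from within $(0,1)$. The numerators in Eqn.~\eqref{mean} converge and their sum over $y$ tends to $Z(x)>0$, so the softmax formulas converge to $p(y|x)$.

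\medskip\noindent\textbf{(b) Necessity of condition 1.}
Let $\hat Y$ solve a feature-based model, and suppose that $(X,\hat Y)\sim(X,Y)$. Then
\begin{equation}\label{chain}
H(Y|X)=H(\hat Y|X)\ge H(\hat Y|T)\ge H(Y|T)=H(Y|X)+I(X;Y|T).
\end{equation}
The first inequality holds because $H(\hat Y|T)=H(\hat Y|X,T)$, and the second because $p(y|s)$ is feasible. The last equality uses $H(Y|X,T)=H(Y|X)$. Hence $I(X;Y|T)=0$.

\medskip\noindent\textbf{(c) Condition 2 is not necessary.}
Let $X$ be a fair bit, let $Y$ be binary with $\Pr(Y=1|X=x)=(1+x)/3$, and let $T_1=T_2=X$. Then Eqn.~\eqref{constraint} reads $(X,\hat Y)\sim(X,Y)$, and $H(\hat Y|T)=H(\hat Y|X)$. The two models are therefore the same optimization problem. Eqn.~\eqref{softmax} holds too, with $\lambda_1(y)=\lambda_2(y)=-b(y)=y\log2$. However,
\[
\Pr(T_1=T_2=1|Y=1)=\tfrac23\ne\tfrac49=\Pr(T_1=1|Y=1)\Pr(T_2=1|Y=1).\qedhere
\]
\end{proof}

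For the variant in Section 4.2, note that Eqn.~\eqref{sub} does not depend on how $\hat Y$ is drawn. Under both conditions, every feasible $\hat Y$ of the variant satisfies
\[
H(\hat Y|X)=H(\hat Y|X,T)\le H(\hat Y|T)\le H(Y|T)=H(Y|X).
\]
So $p(y|x)$, given by Eqn.~\eqref{mean}, is its solution, which is unique by strict concavity. The example in (c) has $T_i=t_i(X)$ and applies unchanged.

\section{Proof of the Corollary and the Exact Feature Condition Theorem}
If the softmax model is equivalent to the original model, then equality holds throughout Eqn.~\eqref{chain}, so its unique solution is $p(y|s)$. Together with the remarks after Eqn.~\eqref{same}, this gives
\begin{equation}\label{criterion}
\text{equivalence}\iff\text{condition 1 holds and $p(y|s)$ solves the softmax model.}
\end{equation}

\begin{proof}[Proof of the Corollary]
Each side of the statement implies equivalence, the first by part (a). By Eqn.~\eqref{criterion}, equivalence gives condition 1 and $(T,\hat Y)\sim(T,Y)$. Independence of the features given $\hat Y$ is then the same as condition 2.
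\end{proof}

\begin{proof}[Proof of the Exact Feature Condition Theorem]
By Eqn.~\eqref{criterion}, it suffices to show that $p(y|s)$ solves the softmax model exactly when condition $2'$ holds. On the pairs $(s,y)$ with $p(s)>0$, let $V$ be the vector space of functions $\alpha(s)+\sum_i\beta_i(s_i,y)$, and use the standard inner product. In terms of $r(s,y)=p(s)q(y|s)$, the model maximizes the concave function $-\sum r\log r$ subject to $r\ge0$ and $r-p\in V^\perp$.

All entries $p(s,y)=E[p(s|X)p(y|X)]$ are positive. So $r=p$ is optimal if and only if the gradient $-1-\log p$ is orthogonal to $V^\perp$, that is, lies in $V$. Since $V$ contains the constants, this means $\log p\in V$, which is condition $2'$.
\end{proof}

\end{document}
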